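# SELECTING THE PARAMETER OF A SOBOLEV PENALTY CAN COST A POWER OF THE SAMPLE SIZE IN INSTRUMENTAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a data driven procedure can attain the optimal Mean Integrated Squared Error (MISE) $M_T^*$ of the Tikhonov Regularized (TiR) estimator of an instrumental regression, when the penalty is a Sobolev norm of order $s$. In general it cannot. Let the conditional density of the scalar regressor have $m$ square integrable derivatives, and let $\theta=s/(s+m)$. If the first stage is known and $TM_T^*\to\infty$, a simple selection rule loses at most a factor of order $(TM_T^*)^{\theta}$. For $m\ge1$ or $s=1$, we construct a design in which no estimator improves on the exponent $\theta$. We also obtain the exact worst-case exponent when $M_T^*=O(T^{-r})$, $r\le2/3$, holds across all sample sizes. For $s=1$, a polynomial loss, whose exact size we do not determine, occurs in every Gaussian design, including the simulation design of Gagliardini and Scaillet (2006).

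**Keywords and phrases:** Instrumental Variable, Tikhonov Regularization, Sobolev Penalty, Oracle Inequality, Adaptation, Lower Bound.

**JEL classification:** C13, C14, C26. **AMS classification:** 62G08, 62G20, 62C20.

## 1 Introduction

Nonparametric instrumental regression is ill-posed, and its estimators depend on a tuning parameter. Newey and Powell (2003) bound a Sobolev norm. Hall and Horowitz (2005) and Darolles, Fan, Florens and Renault (2011) penalize the $L^2$ norm. Gagliardini and Scaillet (GS, 2006; see also 2012) penalize a Sobolev norm and keep the $L^2$ loss. They expand the MISE of their TiR estimator, denote its minimum over the regularization parameter $\lambda$ by $M_T^*$, and compute the rate of $M_T^*$ in examples. They propose a spectral and a subsampling procedure to estimate the minimizer, and leave the theory of data driven selection open.

Existing results suggest that selection should be cheap. In prediction loss it costs an additive term of order $1/T$, whatever the quadratic penalty (Bellec and Yang (2019)). When the penalty and the loss use the same norm, the method of Lepskii (1990) loses at most a logarithmic factor.

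This paper shows that a Sobolev penalty combined with an $L^2$ loss behaves differently. The bias need not be monotone in $\lambda$. It can drop by a power of $T$ near particular values of $\lambda$, and the data cannot locate these values. Our lower bounds apply to all estimators, even those that know the joint law of the regressor and the instrument. We call this law the design.

We make three contributions. First, we bound the loss from selection when the design is known. The only quantitative condition on the design is that the conditional density of the regressor has $m\ge0$ square integrable derivatives. For a penalty of order $s$, the loss is governed by $\theta=s/(s+m)$. The exponents are unchanged under an estimated operator if the spectrum is geometric and the first stage converges at a nearly parametric rate.

Second, for $m\ge1$ or $s=1$, we construct a design in which these bounds are attained up to logarithms, for benchmark rates up to $T^{-2/3}$. Take $s=1$ and $m=0$. There is a fixed set of functions, each with $M_T^*=O(T^{-2/3})$, on which no estimator beats $T^{-1/2}$ by more than a logarithmic factor. In the same design, $M_T^*=O(T^{-1/2})$ guarantees no polynomial rate at all.

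Third, we show that the loss is not confined to constructed examples. For $s=1$ it is polynomial whenever the instrument and the probit transform of the regressor are jointly normal, centered and imperfectly correlated. In these designs, every estimator misses $M_T^*$ by a power of $T$, along a subsequence, at a topologically generic regression function.

Section 2 describes the benchmark and earlier work. Section 3 gives the upper bounds and Section 4 the matching lower bounds. Section 5 treats Gaussian designs, and Section 6 lists what remains open. The Appendices contain the proofs.

## 2 The optimal MISE as a benchmark

### 2.1 The TiR estimator

We observe $T$ i.i.d. copies of $(Y,X,Z)$, with $X\in[0,1]$ and $E[Y-\varphi_0(X)\mid Z]=0$. The norms of $L^2[0,1]$ and $L^2(F_Z)$ are $\|\cdot\|$ and $\|\cdot\|_Z$. For an integer $s\ge1$, the function $\varphi_0$ belongs to the Sobolev space $H=H^s[0,1]$, with $\|\varphi\|_H^2=\sum_{i=0}^s\|\nabla^i\varphi\|^2$. GS take $s=1$. As in their simulations, the moment restriction receives unit weight. The letters $C$ and $c$ denote positive constants that may change from line to line.

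Let $A\varphi=E[\varphi(X)\mid Z=\cdot\,]$. Let $A^*$ be the adjoint of $A:H\to L^2(F_Z)$, and put $B=A^*A$.

**Assumption 1 (Identification):** *The operator $A$ is injective on $H$.*

The compact operator $B$ has an $H$-orthonormal basis of eigenfunctions $\phi_j$, with eigenvalues $\nu_j>0$. Write $R_\lambda=\lambda(\lambda+B)^{-1}$ and

$$b(\lambda;\varphi)=\|R_\lambda\varphi\|,\qquad n(\lambda)=\sum_j\frac{\nu_j}{(\lambda+\nu_j)^2}\|\phi_j\|^2 .$$

The MISE formula of GS (their Equation (13)) and its optimal value are

$$M_T(\lambda;\varphi)=\frac{n(\lambda)}{T}+b(\lambda;\varphi)^2,\qquad M_T^*(\varphi)=\inf_{\lambda>0}M_T(\lambda;\varphi). \tag{1}$$

Since $\|\varphi\|_\infty^2\le2\|\varphi\|_H^2$, we have $\sum_j\phi_j(x)^2\le2$ for all $x$. Hence

$$n(\lambda)\le1/\lambda. \tag{2}$$

We do not rely on the regularity conditions under which GS derive (1). When the design is known, the TiR estimator is

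$$\hat\varphi_\lambda=\sum_j\frac{1}{\lambda+\nu_j}\Big[\frac1T\sum_{t=1}^TY_t\,(A\phi_j)(Z_t)\Big]\phi_j. \tag{3}$$

Its mean is $\varphi_\lambda=\varphi_0-R_\lambda\varphi_0$. The functions $A\phi_j$ are orthogonal, with squared norms $\nu_j$. So, if $V[Y\mid Z]\ge\underline v$ and $E[Y^2\mid Z]\le\bar v$,

$$\underline v\,n(\lambda)/T\le E\|\hat\varphi_\lambda-\varphi_\lambda\|^2\le\bar v\,n(\lambda)/T. \tag{4}$$

For $\underline v>0$, Formula (1) therefore gives the exact order of the MISE for all $T$ and $\lambda$. An oracle that supplies the best $\lambda$ attains the order $M_T^*(\varphi_0)$.

### 2.2 The form of the lower bounds

Fix the design. Let $P_\varphi$ be the law of the sample when $Y=(A\varphi)(Z)+\xi$, with $\xi$ standard normal and independent of $(X,Z)$. This is the submodel used by Chen and Reiss (2011). It satisfies the moment restriction with $\varphi_0=\varphi$, and (4) holds with $\underline v=1$ and $\bar v=1+2\|\varphi\|_H^2$.

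**Definition 1:** *A sequence of priors $\pi_T$ on $H$ forces the error $x_T$ if every sequence of estimators $\tilde\varphi_T$ satisfies*

$$\int P_\varphi\big[\|\tilde\varphi_T-\varphi\|^2\le x_T\big]\,d\pi_T(\varphi)\to0 .$$

The estimators may depend on the design and on the prior. In particular, the minimax MISE over a set that carries $\pi_T$ is at least $(1-o(1))x_T$.

### 2.3 Links with the literature

Kneip (1994) and Bellec and Yang (2019) prove oracle inequalities for ordered smoothers in prediction loss. For inverse problems, Cavalier, Golubev, Picard and Tsybakov (2002) and Golubev (2010) treat estimators that are diagonal in a basis orthogonal for the loss. Tsybakov (2000) shows that adaptation can have a logarithmic price under severe ill-posedness. The $L^2$ risk of the TiR estimator falls outside these frameworks, because the $\phi_j$ are orthogonal in $H$ but generally not in $L^2$.

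In instrumental regression, Horowitz (2014) and Chen, Christensen and Kankanala (2025) select a sieve dimension. Tan and Syrgkanis (2026) select the parameter of an $L^2$ penalty under a source condition. The classical theory of derivative penalties (Natterer (1984)) assumes a link between the operator and the Sobolev scale, and bounds the bias by a monotone function. We compare with the actual MISE at the true function. We know of no earlier polynomial lower bound for selecting the single parameter of a given quadratic penalty.

Our selection rules are versions of Lepskii's method (see also Mathé (2006)). The idea that an oracle can exploit a zero of the bias appears, for pointwise density estimation, in Sain and Scott (2002). Here the cancellation takes place in an integrated loss.

Our results do not contradict the rates of GS. Their Assumption 6 imposes $b(\lambda;\varphi_0)=C\lambda^\delta$ near zero, and so excludes a drop in the bias. We determine how much of the benchmark $M_T^*$ remains attainable without that assumption.

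## 3 Upper bounds for data driven selection

### 3.1 How far the bias can be from monotone

**Assumption 2 (Smoothness):** *For an integer $m\ge0$, the conditional density of $X$ given $Z$ satisfies $E\|f(\cdot\mid Z)\|_{H^m}^2\le L^2<\infty$.*

Put $\theta=s/(s+m)$. Assumption 2 gives $\nu_j\le L^2\|\phi_j\|^2$, so $n$ is a continuous decreasing bijection of $(0,\infty)$.

**Proposition 1:** *Under Assumptions 1 and 2, there is $K=K(s,m,L)\ge1$ such that*

$$b(\lambda;\varphi)\le K\,n(\lambda)^{\theta/2}\,b(\mu;\varphi)$$

*for all $\varphi\in H$ and all $0<\lambda\le\mu$ with $n(\lambda)\ge1$.*

**Proof:** In Appendix 1.

### 3.2 Two selection rules

Define $\lambda_k$ by $n(\lambda_k)=4^k$, $k\ge0$. Given increasing thresholds $\tau_l$, let $\hat k$ be the smallest $k$ such that

$$\|\hat\varphi_{\lambda_l}-\hat\varphi_{\lambda_k}\|\le2\tau_l\quad\text{for all }l>k,$$

with $\hat k=0$ if there is none. Set $\hat\lambda=\lambda_{\hat k}$. We use two choices:

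$$\text{Rule I: }\ \tau_l=2^{(1+\theta)l}/\sqrt T,\qquad\qquad\text{Rule II: }\ \tau_l=(l+1)2^l/\sqrt T .$$

Rule I inflates the standard deviation by a power, in order to absorb the factor in Proposition 1. For $\delta>0$, define

$$r=\frac{2\delta}{1+2\delta},\qquad r_1=\frac{2\delta-\theta}{1+2\delta},\qquad r_2=\frac{2\delta-\theta}{1+2\delta-\theta}.$$

The exponent $r$ is the one GS obtain for a geometric spectrum.

**Theorem 2:** *Let Assumptions 1 and 2 hold, let $E[Y^2\mid Z]\le\bar v$, and consider the estimator (3).*

(i) *For any $M\ge\max\{M_T^*(\varphi_0),1/T\}$, Rule I satisfies*

$$P\big[\|\hat\varphi_{\hat\lambda}-\varphi_0\|^2>CM(TM)^\theta\big]\le C(TM)^{-\theta}.$$

*In particular, if $M_T^*(\varphi_0)\le C_0T^{-r}$ at the current sample size, the squared error is $O_p(T^{-r_1})$.*

(ii) *If $\delta>\theta/2$ and $M_{T'}^*(\varphi_0)\le C_0T'^{-r}$ for all $T'\ge1$, Rule II satisfies, for $T\ge2$,*

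$$P\big[\|\hat\varphi_{\hat\lambda}-\varphi_0\|^2>CT^{-r_2}(\log T)^2\big]\le C/\log T.$$

*The constant $C$ depends only on $s,m,L,\bar v$, and in* (ii) *also on $\delta,C_0$.*

**Proof:** In Appendix 1.

With an $L^2$ penalty the bias is monotone, so Proposition 1 holds with $\theta=0$. The proof of (ii) then returns the exponent $r$ itself.

### 3.3 Estimated operator

Suppose that only the law of $Z$ is known. Let $\hat A:H\to L^2(F_Z)$ and $\hat y$ estimate $A$ and $A\varphi_0$. Put $\Delta=\|\hat A-A\|_{H\to L^2(F_Z)}+\|\hat y-A\varphi_0\|_Z$.

**Proposition 3:** *For every $\lambda>0$, the estimator $\check\varphi_\lambda=(\lambda+\hat A^*\hat A)^{-1}\hat A^*\hat y$ satisfies*

$$\|\check\varphi_\lambda-\varphi_\lambda\|_H\le(1+\|\varphi_0\|_H)\,\Delta/\sqrt\lambda .$$

*If Assumptions 1 and 2 hold and $E\Delta^2\le C_1/T_e$ for a known $T_e$, then Theorem 2 holds for $\check\varphi_\lambda$ with $(n(\lambda),T)$ replaced by $(1/\lambda,T_e)$ in the rules and in (1). The constants then also depend on $C_1$ and $\|\varphi_0\|_H$.*

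**Proof:** In Appendix 1.

Under the geometric spectrum of GS (their Assumption 5), $n(\lambda)=\lambda^{-1+o(1)}$. If also $T_e=T^{1-o(1)}$, the exponents $r_1$ and $r_2$ are unchanged.

## 4 Matching lower bounds

**Theorem 4:** *Let $m\ge1$ or $s=1$. There is a design on $[0,1]^2$ that satisfies Assumptions 1 and 2, has uniform marginals, a continuous density with values in $[1/2,3/2]$ and geometrically decaying eigenvalues, and has the following properties for each $\delta\in(\theta/2,1]$.*

(i) *There are priors $\pi_T$ that force the error $T^{-r_1}(\log T)^{-3-4s}$ and are carried, for large $T$, by*

$$\{\varphi:\ \|\varphi\|_H\le1,\ M_T^*(\varphi)\le CT^{-r}\}.$$

(ii) *There is a single prior $\pi$, independent of $T$, that forces the error $T^{-r_2}(\log T)^{-7-4s}$ and is carried by*

$$\{\varphi:\ \|\varphi\|_H\le1,\ M_T^*(\varphi)\le CT^{-r}\text{ for all }T\ge1\}.$$

*When $s=1$, the density belongs to $C^m([0,1]^2)$ and $\|\phi_j\|^2\asymp j^{-2}$.*

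**Proof:** In Appendix 2.

For $s=1$, the design meets Assumption 5 of GS up to constants. Table 1 collects the exponents.

| | General case | $s=1,\ m=0,\ \delta=1$ | $s=1,\ m=2,\ \delta=1$ |
|---|---|---|---|
| Bound on $M_T^*$ | $\dfrac{2\delta}{1+2\delta}$ | $2/3$ | $2/3$ |
| Attainable if the bound holds at all sample sizes | $\dfrac{2\delta-\theta}{1+2\delta-\theta}$ | $1/2$ | $5/8$ |
| Attainable if it holds at the current sample size | $\dfrac{2\delta-\theta}{1+2\delta}$ | $1/3$ | $5/9$ |

Table 1: Exact worst-case exponents of $1/T$, for $\theta/2<\delta\le1$ and $m\ge1$ or $s=1$.

Letting $\delta$ decrease to $\theta/2$ in (ii) shows that $M_T^*=O(T^{-\theta/(1+\theta)})$ guarantees no polynomial rate. Above this threshold, Theorem 2 does guarantee one.

GS ask about the effect of higher derivatives in the penalty. For $m\ge1$, each additional derivative strictly raises $\theta$, and hence the worst-case price of selecting $\lambda$.

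The oracle's advantage does not come from knowing the operator. In the design of Theorem 4, a cosine series first stage has $E\Delta^2=O(T^{-1}\log T)$ (Section A.2.1). By Proposition 3 and the choices of $\lambda$ in Appendix 2, $\check\varphi_\lambda$ attains $T^{-r}\log T$ once it is told the right $\lambda$.

## 5 Gaussian designs

Let $(W,Z)$ be standard bivariate normal with correlation $\rho\in(0,1)$. Let $X=\Phi(\sigma W)$, where $\sigma>0$ and $\Phi$ is the standard normal cdf. We call this a Gaussian design. The simulations of GS, adapted from Newey and Powell (2003), use $\rho^2=1/2$ and $\sigma^2=2$. Assumption 1 holds in these designs, and we do not use Assumption 2.

**Theorem 5:** *Consider a Gaussian design, $s=1$ and $\delta\in(0,1]$. There is $\varepsilon=\varepsilon(\rho,\sigma,\delta)>0$ with the following property. For any $\varphi_*\in H$ with $b(\lambda;\varphi_*)=O(\lambda^\delta)$, there are priors $\pi_T$ that force the error $T^{-r+\varepsilon}$ and are carried, for large $T$, by*

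$$\{\varphi:\ \|\varphi-\varphi_*\|_H\le o(1),\ M_T^*(\varphi)\le CT^{-r}\}.$$

**Proof:** In Appendix 3.

The loss thus occurs arbitrarily close to every function with a power-law bias of order $\delta\le1$. It also occurs at fixed functions.

**Corollary 6:** *Consider a Gaussian design and $s=1$. There is $\varepsilon'>0$ such that, for any sequence of estimators $\tilde\varphi_T$, the functions $\varphi$ with*

$$\limsup_{T\to\infty}P_\varphi\big[\|\tilde\varphi_T-\varphi\|^2>T^{\varepsilon'}M_T^*(\varphi)\big]=1$$

*contain a dense $G_\delta$ subset of $H$.*

**Proof:** In Appendix 3.

The corollary covers, in particular, the spectral and subsampling procedures of GS.

The proof finds two functions $g$ and $h$ that are very close in $L^2$, although $g$ involves only eigenvalues far above $\lambda$ and $h$ only eigenvalues below $\lambda$. With $d=g-h$, the identity

$$R_{a\lambda}(a+B/\lambda)\,d=a\,d \tag{5}$$

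shows that $Bd/\lambda-ah=(a+B/\lambda)d-ag$ has a small bias at the parameter $a\lambda$. The oracle's parameter reveals $a$. The data do not, because $Ah$ is too small.

The same pair shows that Assumption B.10 (ii) of GS, on the near orthogonality of the $\phi_j$ in $L^2$, fails in Gaussian designs. That assumption places the Gram matrix of the $\phi_j/\|\phi_j\|$ with large indices between $1/2$ and $3/2$. This would give $\|g-h\|^2\ge\|g\|^2/3$.

## 6 Concluding remarks

Without a restriction on the shape of the bias, the optimal MISE of the TiR estimator is not an attainable target. Its worst-case price is determined by $s/(s+m)$.

Three questions remain open. The exponent produced by the proof of Theorem 5 is small, and we do not know the best one. Our upper bounds with an estimated operator keep their exponents only under the conditions of Section 3.3. Finally, the upper bounds do not cover nonlinear moment restrictions.

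## Appendix 1: Upper bounds

### A.1.1 Proof of Proposition 1

Let $S_\lambda=(\lambda+B)^{-1}A^*$. Evaluating both sides on each $\phi_j$ gives

$$R_\lambda=\big[1-(1-\lambda/\mu)S_\lambda A\big]R_\mu .$$

So it suffices to show that $\|S_\lambda Ae\|\le Cn(\lambda)^{\theta/2}\|e\|$ for $e\in H$.

Let $\Pi$ be the $L^2$ projection on the splines of degree $s+m$ with simple knots at the multiples of $1/J$. The standard inverse and approximation inequalities (Schumaker (2007)) are

$$\|\Pi e\|_H\le CJ^s\|e\|,\qquad\|(1-\Pi)p\|\le CJ^{-i}\|p\|_{H^i},\quad0\le i\le s+m. \tag{6}$$

Since $A(1-\Pi)e(z)=\langle(1-\Pi)f(\cdot\mid z),e\rangle$, we get $\|A(1-\Pi)e\|_Z\le CLJ^{-m}\|e\|$.

The operator $S_\lambda A$ is a contraction of $H$. The squared Hilbert-Schmidt norm of $S_\lambda:L^2(F_Z)\to L^2[0,1]$ is $n(\lambda)$. Hence

$$\|S_\lambda Ae\|\le\|\Pi e\|_H+n(\lambda)^{1/2}\|A(1-\Pi)e\|_Z\le C\big(J^s+Ln(\lambda)^{1/2}J^{-m}\big)\|e\| .$$

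Take $J=\lceil n(\lambda)^{1/(2s+2m)}\rceil$. ∎

### A.1.2 Proof of Theorem 2

Write $b(\lambda)=b(\lambda;\varphi_0)$. Suppose that $k^*$ satisfies

$$b(\lambda_l)\le\tau_l/2\quad\text{for all }l\ge k^*. \tag{7}$$

Consider the event that $\|\hat\varphi_{\lambda_l}-\varphi_{\lambda_l}\|\le\tau_l/2$ for all $l\ge k^*$. On this event, $\|\hat\varphi_{\lambda_l}-\varphi_0\|\le\tau_l$ for these $l$. Hence $\hat k\le k^*$ and $\|\hat\varphi_{\hat\lambda}-\varphi_0\|\le3\tau_{k^*}$. By (4) and Markov's inequality,

$$P\big[\|\hat\varphi_{\hat\lambda}-\varphi_0\|>3\tau_{k^*}\big]\le4\bar v\sum_{l\ge k^*}\frac{4^l}{T\tau_l^2}. \tag{8}$$

(i) Choose $\mu$ with $M_T(\mu;\varphi_0)\le2M$. Let $k^*$ be the smallest integer with $2^{k^*}\ge2K\sqrt{2TM}$. For $l\ge k^*$ we have $4^l\ge2TM\ge n(\mu)$, so $\lambda_l\le\mu$. Proposition 1 gives

$$b(\lambda_l)\le K2^{\theta l}\sqrt{2M}\le\tau_l/2 .$$

Thus (7) holds. Moreover $\tau_{k^*}^2\le CM(TM)^\theta$, and the sum in (8) is $\sum_{l\ge k^*}4^{-\theta l}\le C(TM)^{-\theta}$.

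(ii) For $l$ above a constant $l_0$, let $T'$ be the largest integer with $2C_0T'^{1-r}\le4^l$. Choose $\mu$ with $M_{T'}(\mu;\varphi_0)\le2C_0T'^{-r}$. Then $n(\mu)\le4^l$. Also $b(\mu)\le C2^{-2\delta l}$, because $r/(1-r)=2\delta$. Proposition 1 gives $b(\lambda_l)\le C2^{-(2\delta-\theta)l}$.

So (7) holds for some $k^*\ge l_0$ with $2^{(1+2\delta-\theta)k^*}\asymp\sqrt T$. Then $\tau_{k^*}^2\le CT^{-r_2}(\log T)^2$, and the sum in (8) is $\sum_{l\ge k^*}(l+1)^{-2}\le C/\log T$. ∎

### A.1.3 Proof of Proposition 3

This is a standard perturbation argument. Put $\hat B=\hat A^*\hat A$. From $\lambda\varphi_\lambda=A^*AR_\lambda\varphi_0$ we obtain

$$\check\varphi_\lambda-\varphi_\lambda=(\lambda+\hat B)^{-1}\hat A^*\big[\hat y-A\varphi_0-(\hat A-A)\varphi_\lambda\big]+(\lambda+\hat B)^{-1}(\hat A-A)^*AR_\lambda\varphi_0 .$$

The operators $(\lambda+\hat B)^{-1}\hat A^*$, $(\lambda+\hat B)^{-1}$ and $AR_\lambda$ have norms at most $1/(2\sqrt\lambda)$, $1/\lambda$ and $\sqrt\lambda/2$. Also $\|\varphi_\lambda\|_H\le\|\varphi_0\|_H$. This proves the inequality.

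It supplies the upper bound in (4), with $1/(\lambda T_e)$ in place of $n(\lambda)/T$. By (2), Section A.1.1 remains valid with $1/\lambda$ in place of $n(\lambda)$. Section A.1.2 uses nothing else. ∎

## Appendix 2: The least favorable design

All our lower bounds use the following lemma.

**Lemma A.1:** *In any design, let $a$ be uniform on an interval $I$ of length $|I|\le1$, and let $\varphi_a=\varphi+ah$ with $\varphi,h\in H$, $h\ne0$. For every estimator $\tilde\varphi$ and every $x>0$,*

$$E_a\,P_{\varphi_a}\big[\|\tilde\varphi-\varphi_a\|^2\le x\big]\le\sqrt T\|Ah\|_Z+\frac{2\sqrt x}{|I|\,\|h\|}.$$

**Proof:** Fix $a_0\in I$. The Kullback-Leibler divergence between $P_{\varphi_a}$ and $P_{\varphi_{a_0}}$ is at most $T\|Ah\|_Z^2/2$. By Pinsker's inequality, replacing $P_{\varphi_a}$ by $P_{\varphi_{a_0}}$ costs at most the first term. For each sample, the set $\{a:\|\tilde\varphi-\varphi_a\|^2\le x\}$ has length at most $2\sqrt x/\|h\|$. Apply Fubini's theorem. ∎

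### A.2.1 Construction

Let $u_0=1,u_1,\dots$ be an orthonormal basis of $L^2[0,1]$ that is also an orthogonal basis of $H$, with $d_i=\|u_i\|_H$ nondecreasing. For $i\ge1$,

$$d_i\asymp i^s,\qquad\|u_i\|_*:=\|u_i\|_\infty+\|u_i\|_{H^m}\le Ci^m. \tag{9}$$

For $s=1$ this is immediate, since $u_i(x)=\sqrt2\cos(\pi ix)$. For general $s$, the first relation follows from (6) and the min-max principle. Moreover, $u_i$ solves $\sum_{l=0}^s(-1)^l\nabla^{2l}u_i=d_i^2u_i$. Differentiating this equation and interpolating between Sobolev norms gives $\|u_i\|_{H^k}\le C_ki^k$ for every $k$. Then $\|u_i\|_\infty\le Ci$, and the second relation follows when $m\ge1$.

The functions $v_i=u_i/d_i$ form an orthonormal basis of $H$. Put $\omega_0=1$ and $\omega_j=\lceil8^j/j^2\rceil$ for $j\ge1$, so that $\omega_{j+1}\ge2\omega_j$. Define the Helmert contrasts

$$e_j=v_{\omega_0}+\dots+v_{\omega_{j-1}}-j\,v_{\omega_j},\qquad j\ge1 .$$

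They are orthogonal in $H$, with $\|e_j\|_H^2=j(j+1)$. They span the same closed subspace as the $v_{\omega_i}$: a vector of that subspace orthogonal to all of them has constant coordinates, and so vanishes.

Let $p_1<p_2<\dots$ be the positive integers that are not among the $\omega_i$, so that $p_j\asymp j$. We obtain an orthonormal basis of $H$ by setting

$$\phi_0=1,\qquad\phi_{2j-1}=v_{p_j},\qquad\phi_{2j}=e_j/\sqrt{j(j+1)} .$$

Set $\nu_0=1$ and $\nu_i=\epsilon_0^2\,8^{-(s+m)i}$ for $i\ge1$, where $\epsilon_0\in(0,1)$. On finite combinations of the $u_i$, define $D$ by $Du_i=d_i^2u_i$. Then $\langle D\phi_i,\varphi\rangle=\langle\phi_i,\varphi\rangle_H$ for $\varphi\in H$. With $\psi_0=1$ and $\psi_i(z)=\sqrt2\cos(\pi iz)$, let

$$f(x,z)=1+\sum_{i\ge1}\sqrt{\nu_i}\,(D\phi_i)(x)\,\psi_i(z).$$

By (9), $\|D\phi_{2j}\|_*\le C\omega_j^{s+m}$ and $\|D\phi_{2j-1}\|_*\le Cj^{s+m}$. Hence $\sqrt{\nu_i}\|D\phi_i\|_*\le C\epsilon_0i^{-2}$.

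Fix $\epsilon_0$ so small that $1/2\le f\le3/2$. Each $D\phi_i$ and $\psi_i$ with $i\ge1$ integrates to zero. So $f$ is a continuous density with uniform marginals, and Assumption 2 holds. For $s=1$, all partial derivatives of order at most $m$ of the $i$th term are $O(i^{-2})$ uniformly, so $f\in C^m$.

By construction, $A\phi_i=\sqrt{\nu_i}\psi_i$. Hence $B\phi_i=\nu_i\phi_i$, and Assumption 1 holds.

The useful feature of the design is that the $e_j$ converge rapidly in $L^2$ to $e_\infty=\sum_{i\ge0}v_{\omega_i}$, which does not belong to $H$. Write $\mu_j=\nu_{2j}$. Since $\mu_j^{\theta/2}\asymp8^{-sj}$,

$$\|e_j-e_\infty\|\le Cj\,\omega_j^{-s}\le Cj^{1+2s}\mu_j^{\theta/2},\qquad1/d_1\le\|e_j\|\le C. \tag{10}$$

In particular, $\|\phi_i\|^2\asymp i^{-2}$ when $s=1$. For $\varphi=\sum_jt_je_j\in H$, (10) gives

$$b(\lambda;\varphi)\le|\beta(\lambda)|\,\|e_\infty\|+C\sum_j\frac{\lambda}{\lambda+\mu_j}|t_j|\,j^{1+2s}\mu_j^{\theta/2},\qquad\beta(\lambda):=\sum_j\frac{\lambda\,t_j}{\lambda+\mu_j}. \tag{11}$$

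The bias is therefore small at every zero of the scalar function $\beta$.

For the first stage mentioned after Table 1, take $J=\lceil\log T\rceil$ and

$$\hat A\varphi=\sum_{i\le J}\Big[\frac1T\sum_t\psi_i(Z_t)\varphi(X_t)\Big]\psi_i .$$

Define $\hat y$ in the same way, with $Y_t$ in place of $\varphi(X_t)$. The variances, in Hilbert-Schmidt and $L^2$ norm respectively, are $O(J/T)$. The squared truncation errors are $O(\nu_{J+1})=O(1/T)$. Hence $E\Delta^2=O(T^{-1}\log T)$.

### A.2.2 Proof of Theorem 4 (i)

Put $\delta_0=\delta-\theta/2\in(0,1)$. Choose $j$ with $\mu_j\asymp T^{-1/(1+2\delta)}$, so that $j\asymp\log T$. Let $\pi_T$ be the law of

$$\varphi_a=w\,(e_j-a\,e_{3j}),\qquad w=j^{-1-2s}\mu_j^{\delta_0},$$

with $a$ uniform on $[1/3,2/3]$. Then $\|\varphi_a\|_H\le Cjw\to0$.

The function $\beta$ vanishes at $\lambda=(a\mu_j-\mu_{3j})/(1-a)\asymp\mu_j$. At this point, (11) gives $b(\lambda;\varphi_a)\le C\mu_j^\delta$. By (2), $M_T^*(\varphi_a)\le CT^{-r}$.

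Apply Lemma A.1 with $h=-we_{3j}$. Since $\mu_{3j}\asymp\mu_j^3$,

$$T\|Ah\|_Z^2\le CTw^2j^2\mu_j^3\le C\mu_j^{2-\theta}\to0,\qquad\|h\|^2\asymp T^{-r_1}(\log T)^{-2-4s}.$$

The claim follows. ∎

### A.2.3 Proof of Theorem 4 (ii)

Let $w_j=j^{-3-2s}\mu_j^{\delta_0}$, and let $\ell$ be a large integer. Let $\pi$ be the law of

$$\varphi=\sum_{k\ge1}(-1)^ka_k\,w_{\ell k}\,e_{\ell k},$$

where the $a_k$ are independent and uniform on $[1,2]$. For large $\ell$, all these functions satisfy $\|\varphi\|_H\le1$.

*The optimal MISE.* Put $Q=8^{2(s+m)\ell}$. In $\beta(\mu_{\ell k})$, the term of index $k$ has absolute value at least $w_{\ell k}/2$. Using $k/(k-i)\le i+1$ for $1\le i<k$, the other terms sum in absolute value to at most

$$2w_{\ell k}\sum_{i\ge1}\big[(i+1)^{3+2s}Q^{-(1-\delta_0)i}+Q^{-\delta_0i}\big].$$

Fix $\ell$ so large that this is below $w_{\ell k}/2$. Then $\beta(\mu_{\ell k})$ has sign $(-1)^k$. So the continuous function $\beta$ has a zero in every interval $(\mu_{\ell(k+1)},\mu_{\ell k})$.

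Since $\delta\le1$, we have $\lambda/(\lambda+\mu_j)\le(\lambda/\mu_j)^\delta$. At each zero, (11) gives

$$b(\lambda;\varphi)\le C\sum_j(\lambda/\mu_j)^\delta j^{-2}\mu_j^\delta\le C\lambda^\delta .$$

For every $T\ge1$, one of these zeros lies within a constant factor of $T^{-1/(1+2\delta)}$. By (2), $M_T^*(\varphi)\le CT^{-r}$ for all $T$, uniformly in $(a_k)$.

*The lower bound.* Choose $j=\ell k$ with $\mu_j\asymp T^{-1/(1+2\delta_0)}$. Condition on all the $a_i$ with $i\ne k$, and apply Lemma A.1 with $h=(-1)^kw_je_j$. We have

$$T\|Ah\|_Z^2=Tj(j+1)\mu_jw_j^2\le Cj^{-4-4s}\to0,\qquad\|h\|^2\asymp T^{-r_2}(\log T)^{-6-4s}.$$

These bounds do not depend on the conditioning variables, and the claim follows. ∎

## Appendix 3: Gaussian designs

In this Appendix $s=1$. For functions on $\mathbb R$, $|\cdot|_2$ denotes the norm of $L^2(\mathbb R,dw)$.

### A.3.1 Two operator inequalities

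For $\kappa>0$, let $N_\kappa=-\kappa^{-1}\partial_w^2+\kappa w^2/4$. Its eigenvalues are $i+1/2$, $i\ge0$, and its eigenfunctions are rescaled Hermite functions. By Mehler's formula, $e^{-\alpha N_\kappa}$ has the kernel

$$\Big(\frac{\kappa}{4\pi\sinh\alpha}\Big)^{1/2}\exp\Big\{-\frac\kappa8\Big[\tanh\frac\alpha2\,(u+v)^2+\coth\frac\alpha2\,(u-v)^2\Big]\Big\}. \tag{12}$$

The identity in the next lemma is an instance of the composition law of Gaussian kernels (Howe (1988)).

**Lemma A.2:** *Let $0<\alpha<\beta$, $k=\tanh(\beta/2)/\tanh(\alpha/2)$ and $\gamma=\kappa(\cosh\beta-\cosh\alpha)/\sinh\alpha$. Then*

$$e^{-\alpha N_\kappa/2}\,e^{-\gamma w^2/2}\,e^{-\alpha N_\kappa/2}=e^{-\beta N_{k\kappa}}.$$

*Consequently, $e^{-\beta N_{k\kappa}}\le e^{-\alpha N_\kappa}$ and $e^{-\beta N_{\kappa/k}}\le e^{-\alpha N_\kappa}$.*

**Proof:** By rescaling, take $\kappa=1$. Put $\mathsf s=\sinh(\alpha/2)$ and $\mathsf c=\cosh(\alpha/2)$. A Gaussian integration shows that the left-hand side has the kernel

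$$\big[8\pi\mathsf s(\mathsf c+\gamma\mathsf s)\big]^{-1/2}\exp\Big\{-\frac18\Big[\frac{\mathsf s+\gamma\mathsf c}{\mathsf c+\gamma\mathsf s}(u+v)^2+\frac{\mathsf c}{\mathsf s}(u-v)^2\Big]\Big\}.$$

We have $\cosh^2(\beta/2)=\mathsf c(\mathsf c+\gamma\mathsf s)$ and $\sinh^2(\beta/2)=\mathsf s(\mathsf s+\gamma\mathsf c)$. So this kernel is (12) with $(\beta,k)$ in place of $(\alpha,\kappa)$.

The first inequality follows from $e^{-\gamma w^2/2}\le1$. The unitary Fourier transform that exchanges $-\partial_w^2$ and $w^2/4$ maps $N_\kappa$ to $N_{1/\kappa}$. It turns the first inequality for $1/\kappa$ into the second for $\kappa$. ∎

### A.3.2 Representation of the norms

Write $\rho^2=e^{-\alpha_0}$ and $\bar\gamma=1+\sigma^2$. For $\varphi\in H$, let $\varphi^\circ(w)=\varphi(\Phi(\sigma w))$. Let $c_i(\varphi)$ be the coefficients of $\varphi^\circ$ in the orthonormal Hermite polynomials, so that $c_0(\varphi)=E\varphi(X)$. Define

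$$\dot\varphi=(\Phi')^{1/2}\,\partial_w\varphi^\circ,\qquad y_\varphi=e^{-\alpha_0N_1/2}\dot\varphi .$$

Then $\|A\varphi\|_Z^2=\sum_i\rho^{2i}c_i^2$ and $|y_\varphi|_2^2=\sum_ii\rho^{2i-1}c_i^2$. Hence

$$c_0(\varphi)^2\le\|A\varphi\|_Z^2\le c_0(\varphi)^2+|y_\varphi|_2^2. \tag{13}$$

Split the series for $|y_\varphi|_2^2$ at $i=2\alpha_0^{-1}\log(1/\eta)$, and use $\sum_ic_i^2\le2\|\varphi\|_H^2$. For small $\eta$, this gives

$$\|\varphi\|_H\le1,\quad\|A\varphi\|_Z\le\eta\quad\Longrightarrow\quad|y_\varphi|_2\le C\eta\sqrt{\log(1/\eta)}. \tag{14}$$

For $\gamma>0$, put $K_\gamma=e^{-\alpha_0N_1/2}e^{-\gamma w^2/4}$ and $G_\gamma=K_\gamma K_\gamma^*$. By Lemma A.2,

$$G_\gamma=e^{-\alpha_\gamma N_{\kappa_\gamma}},\qquad\cosh\alpha_\gamma=\cosh\alpha_0+\gamma\sinh\alpha_0,\qquad\kappa_\gamma=\frac{\tanh(\alpha_\gamma/2)}{\tanh(\alpha_0/2)} .$$

A bar will denote the value at $\gamma=\bar\gamma$.

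The operator $K_\gamma$ is injective with dense range. Its polar decomposition gives $|G_\gamma^{-1/2}y_\varphi|_2=|e^{\gamma w^2/4}\dot\varphi|_2$. A change of variables, and the Cauchy-Schwarz inequality applied to $\int|\partial_w\varphi^\circ|\,dw$, then give

$$\|\nabla\varphi\|^2=\frac{2\pi}{\sigma}|\bar G^{-1/2}y_\varphi|_2^2,\qquad\|\varphi\|_\infty\le|c_0(\varphi)|+C_\gamma|G_\gamma^{-1/2}y_\varphi|_2\quad(1<\gamma\le\bar\gamma). \tag{15}$$

The map $\varphi\mapsto(c_0(\varphi),y_\varphi)$ is a bijection from $H$ onto $\mathbb R\times\operatorname{ran}\bar G^{1/2}$.

### A.3.3 Two lemmas on the spectrum

The first lemma shows that a function with a small image under $A$ can be changed slightly in $L^2$ so that its image becomes smaller by a power.

**Lemma A.3:** *For each $q_0>0$ there is $p_0>0$ such that the following holds for all small $\eta$. If $\|g\|_H\le1$ and $\|Ag\|_Z\le\eta$, there is $e\in H$ with*

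$$\|e\|\le\eta^{p_0},\qquad\|e\|_H\le\eta^{-q_0},\qquad\|A(g-e)\|_Z\le\eta^{1+p_0}.$$

**Proof:** Take $\gamma\in(1,\bar\gamma)$. Write $G=G_\gamma$, $\alpha=\alpha_\gamma$ and

$$k=\bar\kappa/\kappa_\gamma=\tanh(\bar\alpha/2)/\tanh(\alpha/2)>1 .$$

The function $\tanh(x/2)/\tanh x=(1+\tanh^2(x/2))/2$ is strictly increasing for $x>0$. So $k\tanh(\alpha/4)<\tanh(\bar\alpha/4)$. The solution of $\tanh(\beta/2)=k\tanh(\alpha/4)$ therefore has the form $\beta=(1/2-p)\bar\alpha$, with $0<p<1/2$.

For $\gamma$ close to $\bar\gamma$, the equation $\tanh(\beta'/2)=k\tanh(\bar\alpha/2)$ has a solution $\beta'=(1+q)\alpha$. Here $q>0$, and $q\to0$ as $\gamma\to\bar\gamma$. Fix $\gamma$ so that $q\le q_0$.

Apply the first inequality of Lemma A.2 to the pair $(\alpha/2,\beta)$, and the second to the pair $(\bar\alpha,\beta')$. We obtain

$$\bar G^{1/2-p}\le G^{1/2},\qquad G^{1+q}\le\bar G. \tag{16}$$

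Recall that if $0\le U\le V$ are injective, then $|V^{-1/2}y|_2\le|U^{-1/2}y|_2$ on the range of $U^{1/2}$. Let $y=y_g$ and $\Lambda=\sqrt{\log(1/\eta)}$. By (16), Hölder's inequality in the eigenbasis of $\bar G$, (14) and (15),

$$|G^{-1/4}y|_2\le|\bar G^{-(1/2-p)/2}y|_2\le|y|_2^{1/2+p}\,|\bar G^{-1/2}y|_2^{1/2-p}\le C\Lambda\eta^{1/2+p}.$$

Let $y_1$ be the projection of $y$ on the eigenspaces of $G$ with eigenvalues at least $\eta^2$. Then

$$|y-y_1|_2\le C\Lambda\eta^{1+p},\qquad|G^{-1/2}y_1|_2\le C\Lambda\eta^{p},$$

and, by (16) again,

$$|\bar G^{-1/2}y_1|_2\le|G^{-(1+q)/2}y_1|_2\le C\Lambda\eta^{p-q}.$$

Define $e\in H$ by $y_e=y_1$ and $c_0(e)=c_0(g)$. Since $|c_0(g)|\le\eta$, the three claims follow from (13) and (15), with $p_0=p/2$. ∎

The second lemma finds, in a prescribed spectral window, a function whose $L^2$ norm is not too small.

**Lemma A.4:** *Let $\omega>0$. For all small $\eta$, there is $g$ in the span of $\{\phi_j:\eta^{2+4\omega}\le\nu_j\le\eta^2\}$ with $\|g\|_H\le1$ and $\|g\|\ge c(\log(1/\eta))^{-5}$.*

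**Proof:** The kernel of $\bar K^*\bar K=e^{-\bar\gamma w^2/4}e^{-\alpha_0N_1}e^{-\bar\gamma w^2/4}$ is a positive multiple of a kernel of the form (12). So its normalized eigenfunctions $\chi_k$ are Hermite functions of a fixed scale. Its eigenvalues are those of $\bar G$, namely $\zeta_k^2=e^{-\bar\alpha(k+1/2)}$.

Choose an even $k$ with $\zeta_k\asymp\eta^{1+\omega}$, so that $k\asymp\log(1/\eta)$. Define $\psi\in H$ by $c_0(\psi)=0$ and $\dot\psi=e^{-\bar\gamma w^2/4}\chi_k$. By (13) and (15), $\|\psi\|_H\le C$ and $\|A\psi\|_Z\le\zeta_k$. Since $\chi_k=\zeta_k^{-2}\bar K^*\bar K\chi_k$, every $\varphi\in H$ satisfies

$$|\langle\nabla\psi,\nabla\varphi\rangle|=\frac{2\pi}{\sigma\zeta_k^{2}}\Big|\int(\bar K\chi_k)\,y_\varphi\,dw\Big|\le\frac{C}{\zeta_k}|y_\varphi|_2. \tag{17}$$

Hermite functions of even order satisfy $|\chi_k(0)|\ge ck^{-1/4}$ and $|\chi_k'|_2\le Ck^{1/2}$. Hence $\partial_w\psi^\circ$ has constant sign, and absolute value at least $ck^{-1/4}$, on an interval of length $ck^{-3/2}$ around zero. It follows that $\|\psi\|^2\ge ck^{-5}$.

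Split $\psi=\psi_++g+\psi_-$, according to whether $\nu_j$ lies above, inside or below the window. Then

$$\|\psi_+\|_H\le\zeta_k/\eta\le C\eta^\omega,\qquad\|A\psi_-\|_Z\le C\eta^{1+2\omega}.$$

By (14) and (17), $|\langle\nabla\psi,\nabla\psi_-\rangle|\le C\eta^{\omega/2}$. The identity $\|\psi_-\|_H^2=\langle\psi,\psi_-\rangle_H$ now gives

$$\|\nabla\psi_-\|^2=\langle\psi_++g,\psi_-\rangle+\langle\nabla\psi,\nabla\psi_-\rangle\le C\|g\|+C\eta^{\omega/2}.$$

Also $\|\psi_-\|\le|c_0(\psi_-)|+\|\nabla\psi_-\|$, and $\|g\|\le C$. Collecting these bounds,

$$ck^{-5}\le\|\psi\|^2\le C\|g\|+C\eta^{\omega/2}.$$

So $\|g\|\ge ck^{-5}$ for small $\eta$. Divide $g$ by a constant to obtain $\|g\|_H\le1$. ∎

### A.3.4 Proof of Theorem 5

Take $p_0$ from Lemma A.3 with $q_0=\delta$. Set

$$\iota=\min\{p_0,\delta\}/12,\qquad\lambda=T^{-1/(1+2\delta)},\qquad\eta=\lambda^{1/2-\iota}.$$

Then $\lambda^{1/2}\le\eta\le\lambda^{1/4}$ and $\eta^{p_0}\le\lambda^{3\iota}$. Let $T$ be large.

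Lemma A.4 gives $g$ with $\|g\|_H\le1$ and $\|g\|\ge c(\log T)^{-5}$, involving only eigenvalues in $[\lambda^{1-\iota},\lambda^{1-2\iota}]$. In particular $\|Ag\|_Z\le\eta$. Lemma A.3 then gives $e$ with

$$\|e\|\le\lambda^{3\iota},\qquad\|e\|_H\le\lambda^{-\delta/2},\qquad\|A(g-e)\|_Z\le\lambda^{1/2+2\iota}.$$

Let $h$ be the $H$-orthogonal projection of $g-e$ on the eigenspaces of $B$ with eigenvalues at most $\lambda$, and put $d=g-h$. The complementary projection of $g-e$ is $d-e$, so

$$\|d-e\|_H\le\lambda^{-1/2}\|A(g-e)\|_Z\le\lambda^{2\iota}.$$

Moreover $\|Ah\|_Z\le\lambda^{1/2+2\iota}$ and $\|Bh\|_H\le\lambda^{1/2}\|Ah\|_Z$. Therefore

$$\|d\|\le2\lambda^{2\iota},\qquad\|d\|_H\le2\lambda^{-\delta/2},\qquad\|Bd\|_H\le2\lambda^{1-2\iota},\qquad\|h\|\ge c(\log T)^{-5}. \tag{18}$$

Let $\pi_T$ be the law of

$$\varphi_a=\varphi_*+\lambda^{\delta-\iota}\big[(a+B/\lambda)d-ag\big]=\varphi_*+\lambda^{\delta-\iota}\big[Bd/\lambda-ah\big],$$

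with $a$ uniform on $[1,2]$. By (18),

$$\|\varphi_a-\varphi_*\|_H\le C\lambda^{\delta-\iota}(\lambda^{-\delta/2}+\lambda^{-2\iota})\to0 .$$

The spectral support of $g$ gives $\|R_{a\lambda}g\|_H\le2\lambda^\iota$. Using (5) and the first expression for $\varphi_a$,

$$b(a\lambda;\varphi_a)\le b(a\lambda;\varphi_*)+\lambda^{\delta-\iota}\big(2\|d\|+4\lambda^\iota\big)\le C\lambda^\delta .$$

By (2), $M_T^*(\varphi_a)\le CT^{-r}$.

Finally, apply Lemma A.1 to the second expression, whose direction is $-\lambda^{\delta-\iota}h$. Since $T\lambda^{1+2\delta}=1$,

$$T\lambda^{2\delta-2\iota}\|Ah\|_Z^2\le\lambda^{2\iota}\to0,\qquad\lambda^{2\delta-2\iota}\|h\|^2\ge c\,T^{-r}\lambda^{-2\iota}(\log T)^{-10}.$$

Hence $\pi_T$ forces the error $T^{-r}\lambda^{-\iota}=T^{-r+\varepsilon}$, with $\varepsilon=\iota/(1+2\delta)$. ∎

### A.3.5 Proof of Corollary 6

Let $\varepsilon'=\varepsilon(\rho,\sigma,1)/2$. For $k\ge2$, let $O_k$ be the set of $\varphi\in H$ such that, for some $T\ge k$,

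$$P_\varphi\big[\|\tilde\varphi_T-\varphi\|^2>T^{\varepsilon'}M_T^*(\varphi)\big]>1-1/k .$$

The function $M_T^*$ is upper semicontinuous on $H$, as an infimum of continuous functions. The map $\varphi\mapsto P_\varphi$ is continuous in total variation. By Fatou's lemma, the displayed probability is lower semicontinuous in $\varphi$. So $O_k$ is open.

Finite combinations $\varphi_*$ of the $\phi_j$ are dense in $H$, and satisfy $b(\lambda;\varphi_*)=O(\lambda)$. By Theorem 5 with $\delta=1$, every neighborhood of such a function meets $O_k$. So $O_k$ is dense.

By Baire's theorem, $\bigcap_kO_k$ is a dense $G_\delta$ set, and each of its elements has the stated property. ∎
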